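# An Exponential Lower Bound for Learning $\mathcal{ALC}$ and $\mathcal{SHIQ}$ Ontologies from Queries over Their Own Vocabulary

Claude

*Autonomous unpublished manuscript*

**Abstract** An ontology can be acquired by putting questions to a reasoner or a domain expert. We study the cost of doing so for $\mathcal{ALC}$ and its extensions up to $\mathcal{SHIQ}$. We prove that a learner working in the logic and vocabulary of the target needs, in the worst case, queries of total length $2^{\Omega(N)}$ to identify a TBox of length $N$. Plain enumeration costs $2^{O(N\log N)}$. The lower bound needs no complexity assumption and uses only counterexamples of linear length. It holds for randomised learners with unlimited computing time that use subsumption, instance and consistency checks as well as equivalence queries. If the learner may share subconcepts and use new concept names in its checks, then polynomial query learning of $\mathcal{ALC}$ remains impossible unless $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$, already for one role and role depth one.

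## 1 Introduction

Applications of the Semantic Web depend on ontologies, and writing ontologies by hand is expensive. Lehmann and Hitzler [12] argued that automated acquisition should reach beyond taxonomies to the expressive description logics underlying OWL. They developed a refinement operator and a learning algorithm for $\mathcal{ALC}$ concepts. On their hardest problems, more than 99% of the running time went into reasoner requests, and they singled out the reduction of such requests as an important task.

This raises a question about acquisition as a whole. Suppose that all search is free, and that a learner pays only for what it asks of the source of knowledge. Can an expressive ontology then be acquired at polynomial cost?

Konev, Lutz, Ozaki and Wolter [11] studied this question for lightweight logics in Angluin's model of exact learning [1]. The answer is positive for versions of DL-Lite and negative for $\mathcal{EL}$. The negative result does not carry over to $\mathcal{ALC}$, because a richer logic also strengthens the learner. In the $\mathcal{EL}$ proof, the teacher hands out exponentially many consequences one at a time, and a single short axiom with disjunctions expresses them all. Moreover, a logic closed under Boolean operations lets the learner submit a majority vote of candidates. This suffices to learn every propositional theory at polynomial query cost [4].

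We show that, over the vocabulary of the target, the answer for $\mathcal{ALC}$ is nevertheless negative. Our contributions are:

1. an unconditional lower bound of $2^{\Omega(N)}$ on the total query length needed to learn TBoxes of length $N$, for $\mathcal{ALC}$ and each of its extensions by inverse roles, qualified number restrictions, role inclusions and transitivity, when the learner uses the logic and vocabulary of the target (Theorem 1);
2. a superpolynomial lower bound for $\mathcal{ALC}$, assuming $\mathrm{PSPACE}\not\subseteq\mathrm{NP/poly}$, which also covers shared subconcepts and new concept names in consistency requests, and which holds at role depth one (Theorem 2).

The first proof uses an ontology that conceals one of its own predicates. Every element carries a bit. A short concept can read this bit everywhere if it contains a secret word. The ontology uses that concept as an auxiliary predicate, and with it enforces the very structure that keeps the secret hidden. All choices of the secret then look alike to short queries, while their common behaviour has no short axiomatisation.

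Section 2 fixes the learning model. Section 3 constructs the targets and Section 4 proves the exponential bound. Section 5 treats the stronger learners. Sections 6 and 7 discuss earlier work and remaining questions.

## 2 Preliminaries

### 2.1 Description Logics

We use the standard syntax and semantics [3]. $\mathcal{ALC}$ concepts are built from concept names, $\top$ and $\bot$ by $\neg,\sqcap,\sqcup,\exists R.C$ and $\forall R.C$. Throughout, $\mathcal L$ is $\mathcal{ALC}$ extended by any selection of:

- inverse roles $r^-$;
- qualified number restrictions $\geq k\,R.C$ and $\leq k\,R.C$;
- role inclusions $R\sqsubseteq R'$;
- transitivity axioms.

Selecting all four gives $\mathcal{SHIQ}$. A *role of $\mathcal L$* is a role name or, if available, its inverse. Role inclusions and transitivity axioms are *role axioms*, and those of the form $R\sqsubseteq R$ are *trivial*.

A *TBox* is a finite set of concept inclusions $C\sqsubseteq D$ and role axioms. A *knowledge base* may also contain assertions $C(a)$ and $r(a,b)$. As in [12], different objects may denote the same element. The *length* $|\cdot|$ of an expression is its number of symbols, with each name counting as one and numbers written in binary. A *vocabulary* is a finite set of concept and role names. Object names are unrestricted.

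We write $C^1$ for $C$ and $C^0$ for $\neg C$. For $k\in\{1,2\}$, the expression $\exists_k R.C$ stands for $(\geq k\,R.C)\sqcap(\leq k\,R.C)$ if $\mathcal L$ has number restrictions, and for $\exists R.C$ otherwise.

### 2.2 Learning Ontologies from Requests

**Definition 1 (learner, teacher, cost).** *A* learner *is given the vocabulary $\Sigma$ of an unknown $\mathcal L$ TBox $\mathcal T$, the* target. *It may put two kinds of* requests *to a* teacher, *who answers truthfully.*

- *A* consistency request *is an $\mathcal L$ knowledge base $\mathcal K$ over $\Sigma$. The teacher says whether $\mathcal T\cup\mathcal K$ has a model.*
- *An* equivalence query *is an $\mathcal L$ TBox $\mathcal H$ over $\Sigma$, the* hypothesis. *The teacher confirms that $\mathcal H$ and $\mathcal T$ are equivalent or returns a* counterexample, *i.e. an $\mathcal L$ axiom entailed by exactly one of them.*

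*The* cost *of a request is its length, and at least 1. The cost of a run is the sum of the costs of its requests. Computation and the final output are free.*

Consistency requests include the usual reasoning services. We have $\mathcal T\models C\sqsubseteq D$ iff $\mathcal T\cup\{(C\sqcap\neg D)(a)\}$ has no model, and $\mathcal T\cup\mathcal K\models C(a)$ iff $\mathcal T\cup\mathcal K\cup\{\neg C(a)\}$ has no model. Our targets will entail no nontrivial role axioms, so questions about entailed role axioms could be allowed at no charge.

**Definition 2 (polynomial query learnability).** *A class of TBoxes is* polynomial query learnable *if there are a deterministic learner and a polynomial $f$ such that, for every target $\mathcal T$ in the class and every teacher, the learner halts with a TBox equivalent to $\mathcal T$, and whenever it poses a request, its cost including that request is at most $f(|\mathcal T|,\ell)$. Here $\ell$ is the length of the longest counterexample received so far.*

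This is the notion of [11], with more general requests, and with the vocabulary shared by learner and teacher taken to be the only one available. Long counterexamples increase the learner's budget, so a lower bound has to be proved with short ones.

## 3 Designing the Target Ontologies

Fix $n\geq2$. The vocabulary $\Sigma_n$ consists of the concept names $A,X_1,\dots,X_n,Y_1,\dots,Y_n$ and the role names $u,r_0,r_1,t$. A *word* is an element of $\{0,1\}^n$, and $\bar x$ is the bitwise complement of the word $x$. We abbreviate $X_1^{x_1}\sqcap\dots\sqcap X_n^{x_n}$ by $[X=x]$, and define $[Y=y]$ likewise.

### 3.1 States and Labellings

A *position* is a pair $p=(x,y)$ of words. Table 1 defines the edges between positions. Each edge is either *straight* or *mixing*. The edges of an inverse role are the reversed edges, of the same kind.

| role | edges from $(x,y)$ lead to | kind |
|---|---|---|
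| $u$ | $(x,\;y_2\dots y_n0)$ and $(x,\;y_2\dots y_n1)$ | straight |
| $r_e$, $e\in\{0,1\}$ | $(x_2\dots x_n0,\;y)$ | straight if $x_1=e$, otherwise mixing |
| $t$ | $(y,\bar x)$ | mixing |

**Table 1.** edges between positions

A *state* $\sigma=(p,b)=(x,y,b)$ consists of a position and a *bit* $b\in\{0,1\}$. Straight edges preserve the bit and mixing edges forget it. Formally, we define weights

$$
m\big((p,b),R,(p',b')\big)=
\begin{cases}
2&\text{if there is a straight $R$-edge from $p$ to $p'$ and } b=b',\\
1&\text{if there is a mixing $R$-edge from $p$ to $p'$},\\
0&\text{otherwise.}
\end{cases}
$$

A cardinality *matches* $k$ if it equals $k$. When $\mathcal L$ has no number restrictions, it also matches $k$ if both are non-zero.

**Definition 3 (labelling).** *A map $h$ from the domain of an interpretation $\mathcal I$ to the states is an* exact labelling *if the following hold whenever $h(d)=\sigma=(x,y,b)$.*

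- **(L1)** *$d\in X_i^{\mathcal I}$ iff $x_i=1$, and $d\in Y_i^{\mathcal I}$ iff $y_i=1$. Moreover, $d\in A^{\mathcal I}$ iff $x=0^n$ and $b=1$.*
- **(L2)** *For every role $R$ of $\mathcal L$ and every state $\sigma'$, the number of $R$-successors of $d$ with label $\sigma'$ matches $m(\sigma,R,\sigma')$.*

*For a word $w$, a* $w$-labelling *is defined in the same way, except that for $R=t$ and $y=w$, condition (L2) is replaced by:*

- **(L3)** *All $t$-successors of $d$ have position $(w,\bar x)$, and their number matches 2.*

An exact labelling is a $w$-labelling for every $w$. Note that (L2) is never relaxed for $t^-$. For each word $x$, let

$$\mathsf{Read}_x=\exists r_{x_1}.\exists r_{x_2}.\cdots\exists r_{x_n}.A .$$

**Lemma 1 (properties of labellings).** *Let $h$ be a $w$-labelling of $\mathcal I$.*

1. *An element with label $(x,y,b)$ belongs to $\mathsf{Read}_x^{\mathcal I}$ iff $b=1$.*
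2. *Every state $(x,y,b)$ with $x\neq w$ occurs as a label. In particular, exact labellings are surjective.*
3. *If $h$ is surjective, then $\mathcal I$ satisfies no nontrivial role axiom over $\Sigma_n$.*

*Proof.* 1. From $(x,y)$, the roles $r_{x_1},\dots,r_{x_n}$ follow straight edges to $(0^n,y)$. By (L2), paths with these roles exist, and all of them end in elements labelled $(0^n,y,b)$. Now apply (L1).

2\. Start at any element. By $n$ steps along $u$, make the second word equal to $x$. As $x\neq w$, (L2) provides a $t$-successor with first word $x$ and bit $b$. Another $n$ steps along $u$ make the second word equal to $y$.

3\. Every edge of $\mathcal I$ lies over an edge between positions. By surjectivity, every path along role names between positions lies under a path of $\mathcal I$.

Consider an inclusion $R\sqsubseteq R'$ with $R\ne R'$. Inverting both sides if necessary, assume that $R$ is a role name. The position $p=(1^n,0^n)$ has the $u$-successor $(1^n,0^{n-1}1)$, the $r_e$-successor $(1^{n-1}0,0^n)$ and the $t$-successor $(0^n,0^n)$. None of these is a successor of $p$ under another role or inverse role, except that $r_0$ and $r_1$ share theirs. This refutes all inclusions but $r_e\sqsubseteq r_{1-e}$. That one fails where $x_1=1-e$, because there $r_e$ can change the bit and $r_{1-e}$ cannot.

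Two steps from $p$ along $u$, $r_e$ and $t$ reach $(1^n,0^{n-2}11)$, $(1^{n-2}00,0^n)$ and $(0^n,1^n)$, respectively. One step along the same role does not. Hence no role is transitive. ∎

We now define interpretations $\mathcal M$ and $\mathcal M_w$. Their common domain consists of two copies $(p,b,j)$, $j\in\{0,1\}$, of each state. Concept names are interpreted according to (L1). For a role name $R$ with an edge from $p$ to $p'$, the interpretation $\mathcal M$ links $(p,b,j)$ to $(p',b',j')$ iff

- the edge is straight and $b'=b$, or
- the edge is mixing and $j'=j$.

Dropping $j$ is an exact labelling of $\mathcal M$. Moreover,

$$m(\sigma,R,\sigma')>0\quad\text{implies}\quad\big((\sigma,0),(\sigma',0)\big)\in R^{\mathcal M}.\tag{1}$$

The interpretation $\mathcal M_w$ differs from $\mathcal M$ only in the $t$-successors of the elements $(p,1,j)$ with $p=(x,w)$ for some $x$. With $p'=(w,\bar x)$, the $t$-successors of the elements at $p$ are now

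$$
(p,0,j)\;\to\;(p',0,j),\ (p',1,j)\qquad\qquad
(p,1,j)\;\to\;(p',j,0),\ (p',j,1).\tag{2}
$$

So the two successors have different bits if the source has bit 0, and equal bits if it has bit 1. The $t$-predecessors of $(p',b',j')$ are $(p,0,j')$ and $(p,1,b')$, still one with each bit. Hence dropping $j$ is a $w$-labelling of $\mathcal M_w$.

### 3.2 A Short Axiomatisation

The concept $\mathsf{Read}_x$ is guaranteed to read the bit only where the first word is $x$. The change (2) makes it possible to read the bit everywhere with one short concept:

$$\mathsf{Bit}_w=\underbrace{\exists u.\cdots\exists u.}_{n\text{ times}}\big([Y=w]\sqcap\forall t.\mathsf{Read}_w\big).$$

**Definition 4 ($\mathcal T_w$).** *Write $C\rightarrow_R D$ for the two inclusions $C\sqsubseteq\forall R.D$ and $\neg C\sqsubseteq\forall R.\neg D$. The TBox $\mathcal T_w$ consists of the following axioms, for all indices $i$ for which the names exist.*

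1. *$A\equiv[X=0^n]\sqcap\mathsf{Bit}_w$ and $\top\sqsubseteq\exists_2t.\top$.*
2. *$X_i\rightarrow_uX_i$ and $Y_{i+1}\rightarrow_uY_i$.*
3. *$X_{i+1}\rightarrow_{r_e}X_i$, $\ Y_i\rightarrow_{r_e}Y_i$ and $\top\sqsubseteq\forall r_e.\neg X_n$, for $e\in\{0,1\}$.*
4. *$Y_i\rightarrow_tX_i$ and $\neg X_i\rightarrow_tY_i$.*
5. *For each row of Table 2 whose role $R$ belongs to $\mathcal L$, and all $b,e\in\{0,1\}$:*

$$
\begin{aligned}
G\sqcap\mathsf{Bit}_w^{\,b}&\sqsubseteq\exists_2R.(F\sqcap\mathsf{Bit}_w^{\,b})\sqcap\neg\exists R.(F\sqcap\mathsf{Bit}_w^{\,1-b})&&\text{for a straight row,}\\
G&\sqsubseteq\exists_1R.(F\sqcap\mathsf{Bit}_w^{\,b})&&\text{for a mixing row.}
\end{aligned}
$$

| $R$ | $G$ | $F$ | kind |
|---|---|---|---|
| $u$ | $\top$ | $Y_n^e$ | straight |
| $u^-$ | $\top$ | $Y_1^e$ | straight |
| $r_e$ | $X_1^e$ | $\top$ | straight |
| $r_e$ | $X_1^{1-e}$ | $\top$ | mixing |
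| $r_e^-$ | $\neg X_n$ | $X_1^e$ | straight |
| $r_e^-$ | $\neg X_n$ | $X_1^{1-e}$ | mixing |
| $t$ | $\neg[Y=w]$ | $\top$ | mixing |
| $t^-$ | $\top$ | $\top$ | mixing |

**Table 2.** $G$ is a condition on the source, and $F$ selects one successor position

**Proposition 1.** *$\mathcal T_w$ has length $O(n)$, and $\mathcal M_w\models\mathcal T_w$. Every model of $\mathcal T_w$ has a surjective $w$-labelling in which the elements with bit 1 are exactly the instances of $\mathsf{Bit}_w$.*

*Proof.* Items 2–4 contribute $O(n)$ axioms of constant length. Items 1 and 5 contribute a constant number of axioms of length $O(n)$.

In $\mathcal M_w$, the elements with second word $w$ that are reached from $(x,y,b,j)$ in $n$ steps along $u$ are $(x,w,b,0)$ and $(x,w,b,1)$. By (2) and Lemma 1(1), one of them satisfies $\forall t.\mathsf{Read}_w$ iff $b=1$. So $\mathsf{Bit}_w$ defines the bit in $\mathcal M_w$. Each axiom then follows from (L1)–(L3).

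Let $\mathcal I\models\mathcal T_w$. Read the position of an element from the names $X_i,Y_i$, and its bit from $\mathsf{Bit}_w$. Item 1 gives (L1). By items 2–4, every edge of $\mathcal I$ lies over an edge of Table 1, and so the same holds for inverse roles. Together with item 1, this gives (L3). Table 2 lists all edges leaving a position, except for the $t$-edge when $y=w$. Hence item 5 gives (L2) wherever it is required.

It remains to prove surjectivity. By Lemma 1(2), only states with first word $w$ could be missing, and both bits occur.

- From an instance of $\mathsf{Bit}_w$ we reach an element of $[Y=w]\sqcap\forall t.\mathsf{Read}_w$. It has a $t$-successor, which has first word $w$ and, by Lemma 1(1), bit 1.
- From an element outside $\mathsf{Bit}_w$, we reach an element of $[Y=w]$ in $n$ steps along $u$. It has a $t$-successor outside $\mathsf{Read}_w$, which has first word $w$ and bit 0.

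Steps along $u$ now produce every second word. ∎

## 4 The Lower Bound

### 4.1 What a Short Concept Can See

In this subsection, concepts over $\Sigma_n$ are written using $\top$, $\neg$, $\sqcap$ and $\geq k\,R.C$ only, where $k=1$ if $\mathcal L$ has no number restrictions. This rewriting does not change the number of occurrences of $A$.

To each concept $C$ we assign a set $\llbracket C\rrbracket$ of states. Concept names are evaluated by (L1), Boolean constructors as usual, and

$$\sigma\in\llbracket\geq k\,R.D\rrbracket\quad\text{iff}\quad\sum_{\sigma'\in\llbracket D\rrbracket}m(\sigma,R,\sigma')\geq k.\tag{3}$$

**Definition 5 (sensitive and exposed words).** *$S(C)$ is the set of words $x$ such that, for some $y$, exactly one of $(x,y,0)$ and $(x,y,1)$ lies in $\llbracket C\rrbracket$. The set $U(C)$ of words* exposed *by $C$ is the union of the sets $S(D)$ over all subconcepts of $C$ of the form $\geq k\,t.D$. For a knowledge base $\mathcal K$, the set $U(\mathcal K)$ is the union of $U(C)$ over its concepts $C$.*

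**Lemma 2 (few words are exposed).** *$|S(C)|+|U(C)|$ is at most the number of occurrences of $A$ in $C$.*

*Proof.* We use structural induction. We have $S(A)=\{0^n\}$, and $S$ is empty for $\top$ and the other names. The set $U$ is empty in all these cases. Negation changes neither set. For a conjunction, each set is contained in the union of the corresponding sets of the conjuncts.

Let $C$ be $\geq k\,R.D$. A mixing edge contributes the same amount to the sum in (3) for both values of the source bit. So if $x\in S(C)$, then a straight $R$-edge leads from a position with first word $x$ to a position with first word $x'\in S(D)$.

- If $R$ is $u$ or $u^-$, then $x=x'$.
- If $R=r_e$, then $x=e\,x'_1\dots x'_{n-1}$.
- If $R=r_e^-$, then $x=x'_2\dots x'_n0$.

In these cases $x'$ determines $x$. Hence $|S(C)|\leq|S(D)|$, while $U(C)=U(D)$.

If $R$ is $t$ or $t^-$, there are no straight edges. Then $S(C)=\emptyset$ and $U(C)\subseteq U(D)\cup S(D)$. ∎

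**Lemma 3 (evaluation by labels).** *Let $h$ be an exact labelling of $\mathcal I$, or a $w$-labelling with $w\notin U(C)$. Then $C^{\mathcal I}=h^{-1}(\llbracket C\rrbracket)$.*

*Proof.* We use structural induction, noting that $U(D)\subseteq U(C)$ for subconcepts $D$ of $C$. Names and Boolean constructors are immediate. For $C={\geq}k\,R.D$, the claim at an element follows from (3) and the induction hypothesis whenever (L2) applies.

In the remaining case, $R=t$ and the element has position $(x,w)$. Its $t$-successors have position $p'=(w,\bar x)$. Since $w\notin S(D)$, either both states at $p'$ lie in $\llbracket D\rrbracket$ or neither does. In the first case, the sum in (3) is 2, all $t$-successors satisfy $D$, and their number matches 2. In the second case, the sum is 0 and no $t$-successor satisfies $D$. ∎

### 4.2 A Supply of Short Counterexamples

For a state $\sigma=(x,y,b)$, let $D_\sigma=[X=x]\sqcap[Y=y]\sqcap\mathsf{Read}_x^{\,b}$. These concepts partition the domain of every interpretation. Let $A_\sigma$ be $A$ if $x=0^n$ and $b=1$, and $\neg A$ otherwise. We define the inclusion

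$$
\gamma_\sigma:\quad D_\sigma\sqsubseteq A_\sigma\sqcap\mathop{\large\sqcap}_{R}\Big(\forall R.\big(\bigsqcup_{\sigma'}D_{\sigma'}\big)\ \sqcap\ \mathop{\large\sqcap}_{\sigma'}\exists_{m(\sigma,R,\sigma')}R.D_{\sigma'}\Big).
$$

Here $R$ ranges over the roles of $\mathcal L$, and $\sigma'$ over the at most three states with $m(\sigma,R,\sigma')>0$. Each $\gamma_\sigma$ has length $O(n)$. Let $\Gamma$ be the set of all $\gamma_\sigma$.

**Proposition 2.**

1. *If $\sigma=(x,y,b)$ and $y\neq w$, then $\mathcal T_w\models\gamma_\sigma$.*
2. *If $v\neq w$, then $\mathcal T_v\cup\mathcal T_w$ has no model.*
3. *Every consistent $\mathcal L$ TBox $\mathcal H$ over $\Sigma_n$ with $\mathcal H\models\Gamma$ has length at least $2^n$.*

*Proof.* 1. A model of $\mathcal T_w$ has a $w$-labelling. By Lemma 1(1), each $D_{\sigma'}$ defines the elements with label $\sigma'$. As $y\neq w$, the inclusion $\gamma_\sigma$ follows from (L1) and (L2).

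2\. By the first claim, $\mathcal T_v$ entails $\gamma_{(x,w,b)}$ for all $x$ and $b$. It therefore entails $[Y=w]\sqsubseteq\exists t.\neg\mathsf{Read}_w$, and hence $\mathsf{Bit}_w\sqsubseteq\bot$. By Proposition 1, $\mathsf{Bit}_w$ is non-empty in every model of $\mathcal T_w$.

3\. Let $\mathcal I\models\mathcal H$. Since $\mathcal I\models\Gamma$, giving the label $\sigma$ to the instances of $D_\sigma$ is an exact labelling. By Lemma 1, it is surjective and all role axioms of $\mathcal H$ are trivial. By Lemma 3, $\llbracket C\rrbracket\subseteq\llbracket D\rrbracket$ for every inclusion $C\sqsubseteq D$ in $\mathcal H$.

Suppose $|\mathcal H|<2^n$. By Lemma 2, there is a word $w\notin U(\mathcal H)$. Lemma 3 gives $\mathcal M_w\models\mathcal H$, so $\mathcal M_w\models\Gamma$. But $\gamma_{(x,w,1)}$ requires $t$-successors with both bits, and by (2) this fails in $\mathcal M_w$. ∎

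### 4.3 Answering the Requests

We now define answers that do not depend on the target.

**Definition 6 (reference answers).** *The* reference answer *to a consistency request $\mathcal K$ is "yes" iff $\mathcal M$ satisfies $\mathcal K$ under some assignment of elements to the objects.*

*The reference answer to a hypothesis $\mathcal H$ with $|\mathcal H|<2^n$ is $\top\sqsubseteq\bot$ if $\mathcal H$ is inconsistent. Otherwise it is the first $\gamma_\sigma$, in some fixed order, that $\mathcal H$ does not entail.*

Such a $\gamma_\sigma$ exists by Proposition 2(3).

**Lemma 4 (reference answers are almost always true).** *The reference answer to a request of cost $k<2^n$ is truthful for all but at most $k$ of the targets $\mathcal T_w$.*

*Proof.* All targets are consistent, so $\top\sqsubseteq\bot$ is always a counterexample to an inconsistent hypothesis. The answer $\gamma_{(x,y,b)}$ is a counterexample whenever $w\neq y$, by Proposition 2(1).

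Now let $\mathcal K$ be a consistency request and let $w\notin U(\mathcal K)$.

Suppose that $\mathcal T_w\cup\mathcal K$ has a model $\mathcal I$, and let $h$ be its surjective $w$-labelling. We claim that $\mathcal M$ satisfies $\mathcal K$ under the assignment $a\mapsto(h(a^{\mathcal I}),0)$.

- The role axioms of $\mathcal K$ are trivial by Lemma 1(3).
- Concept inclusions transfer by Lemma 3 and surjectivity.
- Concept assertions transfer by Lemma 3.
- The labels at the ends of any edge of $\mathcal I$ have positive weight. This includes the edges governed by (L3), because $t$-edges are mixing. So role assertions transfer by (1).

Thus a reference answer "no" is truthful for every $w\notin U(\mathcal K)$.

Suppose that the reference answer is "yes", and fix an assignment witnessing this. Let $w\notin U(\mathcal K)$ also differ from the second word of every element assigned to an object of $\mathcal K$. These elements have the same outgoing edges in $\mathcal M_w$ as in $\mathcal M$. By Lemma 3, all concepts of $\mathcal K$ have the same extension in both interpretations. The role axioms of $\mathcal K$ hold in $\mathcal M$, so they are trivial. Hence $\mathcal M_w$ is a model of $\mathcal T_w\cup\mathcal K$.

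By Lemma 2, we have excluded at most one word per occurrence of $A$ and one per object. This makes at most $|\mathcal K|$ words. ∎

**Theorem 1 (Lower Bound Theorem).** *There is a constant $c$ with the following property. For every $\mathcal L$ and $n\geq2$, the $2^n$ consistent $\mathcal L$ TBoxes $\mathcal T_w$ have length at most $cn$, and there is a teacher for each of them such that the following holds for every learner in the sense of Definition 1, possibly randomised, and every $s\in\mathbb N$. If $w$ is uniformly random, then with probability at least $1-(s+1)/2^n$:*

1. *the learner does not halt at cost at most $s$ with a consistent TBox that entails $\mathcal T_w$, and*
2. *every counterexample it receives while its cost is at most $s$ has length at most $cn$.*

*Proof.* Choose $c$ such that $cn$ bounds the lengths of all $\mathcal T_w$ and $\gamma_\sigma$. The teacher for $\mathcal T_w$ gives the reference answer whenever this is defined and truthful, and any truthful answer otherwise.

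We may assume $s<2^n$. Fix the learner's random choices. Run it with reference answers for as long as its cost stays at most $s$. By Lemma 4, all these answers are truthful for all but at most $s$ words. For each remaining word $w$, this run is the beginning of the run with the teacher for $\mathcal T_w$, and so the second claim holds.

If the learner halts during this run with a consistent TBox, then by Proposition 2(2) that TBox entails at most one target. So both claims hold for all but at most $s+1$ words. Averaging over the random choices completes the proof. ∎

**Corollary 1.** *In the model of Definition 1, $\mathcal L$ TBoxes are not polynomial query learnable. This remains true if the polynomial in Definition 2 is replaced by any bound of the form $2^{o(|\mathcal T|+\ell)}$.*

*Proof.* Apply Theorem 1 with $s=2^n-2$ to a correct deterministic learner. Both claims hold for some $w$. For this target, the learner poses a request that takes its cost above $2^n-2$ at a time when $|\mathcal T_w|+\ell\leq2cn$. ∎

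For comparison, a target of length $N$ uses at most $N$ names. Submitting all TBoxes over these names in order of length identifies it at cost $2^{O(N\log N)}$. In the worst case, no search strategy improves on this enumeration by more than a logarithmic factor in the exponent.

## 5 Shared Subconcepts and New Concept Names

Theorem 1 measures length as in [11,12], where a repeated subconcept is paid for each time. This matters. Put $F_0=A$ and

$$F_{i+1}=(\neg X_1\sqcap\exists r_0.F_i)\sqcup(X_1\sqcap\exists r_1.F_i).$$

The concept $F_n$ reads the bit at every position, and $Y_i\sqcap\forall t.F_n$ is satisfiable with respect to $\mathcal T_w$ iff $w_i=1$. Although $F_n$ has exponential length, it has only $O(n)$ distinct subconcepts. We now exhibit a second obstacle, which sharing does not remove.

**Definition 7 (generous model).** *The* generous model *is Definition 1 for $\mathcal L=\mathcal{ALC}$ with two changes. A hypothesis costs its number of distinct subconcepts. A consistency request may use concept names outside $\Sigma$, and costs only its number of objects. Every request still costs at least 1.*

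In particular, a subsumption check of any length has unit cost.

**Theorem 2.** *If $\mathcal{ALC}$ TBoxes with one role name and role depth one are polynomial query learnable in the generous model, then $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$. The role depth of the learner's requests and hypotheses is unrestricted.*

The conclusion would collapse the polynomial hierarchy to its third level [14].

*Proof.* Let a deterministic machine decide a language $P$ in polynomial space. We construct nondeterministic circuits of polynomial size for the complement of $P$. This suffices, since PSPACE is closed under complement. Fix an input length $n$. We may assume that $P$ contains a word of this length, since otherwise the circuit is trivial.

*The targets.* Encode configurations by $k=n^{O(1)}$ bits, so that the start configuration $\mathrm{init}(v)$, the transition function $\mathrm{step}$ and the acceptance test are given by Boolean formulas of polynomial size. Halting configurations are fixed by $\mathrm{step}$. The formulas define these operations on all bit strings.

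A *record* $q=(v,i,\kappa,z)$ consists of an input $v\in\{0,1\}^n$, a clock $0\leq i<2^k$, a string $\kappa\in\{0,1\}^k$ and a counter $z$ modulo $2^n$. Define

$$
\mathrm{next}(v,i,\kappa,z)=
\begin{cases}
(v,\,i+1,\,\mathrm{step}(\kappa),\,z)&\text{if } i<2^k-1,\\
(v,\,0,\,\mathrm{init}(v),\,z)&\text{if } i=2^k-1\text{ and $\kappa$ is accepting},\\
(v,\,0,\,\mathrm{init}(v),\,z+1)&\text{otherwise.}
\end{cases}
$$

Call $q$ *good* if $v\in P$, and *bad* otherwise. After the first reset of the clock, every round simulates the whole computation on $v$. So the forward orbit of a good record contains at most two counter values, while the orbit of a bad record contains all of them.

Use one concept name $V_j$ for each bit of a record. Bit $j$ of $\mathrm{next}(q)$ is given by a Boolean concept $\varphi_j$ of polynomial length. Let $\mathcal B$ consist of $\top\sqsubseteq\exists r.\top$ and all $\varphi_j\rightarrow_rV_j$. For each counter value $w$, let $[Z=w]$ be the conjunction of literals stating $z=w$, and put

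$$\mathcal B_w=\mathcal B\cup\{[Z=w]\sqsubseteq\bot\}.$$

Let $E_q$ be the conjunction of literals describing $q$. Let $\mathcal N$ be the model of $\mathcal B$ whose domain is the set of records and in which $r$ is the graph of $\mathrm{next}$. In any model of $\mathcal B$, an element with record $q$ has successors, and all of them have record $\mathrm{next}(q)$. By structural induction, it satisfies the same concepts over the target vocabulary as $q$ does in $\mathcal N$.

Models of $\mathcal B_w$ contain only good records. For $v\in P$ and $q=(v,0,\mathrm{init}(v),z)$, the concept $E_q$ is satisfiable with respect to $\mathcal B_w$ iff $z\neq w$. Hence the $2^n$ targets are pairwise inequivalent.

*Consistency requests.* Answer "yes" to $\mathcal K$ iff $\mathcal B\cup\mathcal K$ has a model containing only good records. The answer "no" is truthful for every $w$. For "yes", restrict such a model to the elements reachable from the objects of $\mathcal K$, or from a single element if there are no objects. The restriction is still a model of $\mathcal B\cup\mathcal K$. Since $r$ is the only role, it contains at most two counter values per starting element. The answer is truthful for all other $w$.

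*Hypotheses.* Answer $\mathcal H$ by the first applicable rule.

1. If $\mathcal H$ fails to entail an axiom of $\mathcal B$, return that axiom.
2. If $\mathcal H\not\models E_q\sqsubseteq\bot$ for some bad $q$, return $E_q\sqsubseteq\bot$.
3. If $\mathcal H\models E_q\sqsubseteq\bot$ for some good $q$, return $E_q\sqsubseteq\bot$.

The first two answers are truthful for every $w$. The third is truthful for all but two, because the orbit of $q$ is a model of all other targets. Call $\mathcal H$ *perfect* if no rule applies.

The targets and these counterexamples have polynomial length. So, as long as the answers are truthful for some target, the learner's cost is bounded by some $s=n^{O(1)}$. Answers up to that cost exclude at most $2s$ targets. For large $n$ at least two remain, and the learner cannot halt correctly for both. It must therefore submit a perfect hypothesis $\mathcal H$ with at most $s$ distinct subconcepts.

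*The circuit.* Say that $q$ *violates* $\mathcal H$ if $q\in(C\sqcap\neg D)^{\mathcal N}$ for some inclusion $C\sqsubseteq D$ in $\mathcal H$. Every good record occurs in a model of $\mathcal H$, which is also a model of $\mathcal B$. So no good record violates $\mathcal H$.

If $v\notin P$, then some record with input $v$ violates $\mathcal H$. Otherwise these records would form a model of $\mathcal H$, and rule 2 would apply. Thus

$$v\notin P\quad\text{iff}\quad\text{some record }(v,i,\kappa,z)\text{ violates }\mathcal H.$$

A nondeterministic circuit guesses $i,\kappa,z$, computes the next $s$ records of the orbit, and evaluates the at most $s$ subconcepts of $\mathcal H$ along them. Its size is polynomial in $n$. ∎

Role depth one is the least depth at which this can happen. At depth zero, a TBox is a propositional formula. Such formulas are learnable from polynomially many equivalence queries of polynomial length when counterexamples are truth assignments [4]. An inclusion entailed by exactly one of $\mathcal H$ and $\mathcal T$ is falsified by an assignment satisfying the other. Such an assignment can be found with at most $|\Sigma|$ consistency requests.

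## 6 Related Work

The closest work is [11], which provides the learning model and the lower bound for $\mathcal{EL}$. Ozaki [13] surveys further results for lightweight logics. Two ideas in Sections 3 and 4 come from the $\mathcal{EL}$ proof: hiding a word in a sequence of two role names, and answering equivalence queries from an exponential supply of shared consequences. The new ingredient is the concealed bit. It lets a target of linear length entail almost all of $\Gamma$, although no short consistent TBox entails all of it, even with Boolean operations, inverse roles and counting.

Proving query lower bounds through one fixed behaviour that agrees with most targets is a classical method; see Angluin [2] and Hellerstein et al. [10]. Lemma 2 is in the spirit of the exponential lower bounds on the length of modal formulas in [6,7]. The majority technique for propositional formulas is described in [4].

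Funk, Jung and Lutz [8] show that $\mathcal{EL}$ concepts are not polynomial query learnable under known $\mathcal{ELI}$ ontologies, even with conjunctive queries as hypotheses. Cuenca Grau and Motik [5] study hidden ontologies behind satisfiability oracles and prove lower bounds on the number and size of requests. Their task is reasoning with the hidden ontology, and they have no equivalence queries.

The algorithms of [12] and [9] fit an $\mathcal{ALC}$ concept to given examples, and [9] shows that shortest solutions generalise from polynomially many random examples. Our bounds concern the exact identification of a whole ontology and do not conflict with such approximate guarantees.

## 7 Conclusions and Further Work

For $\mathcal{ALC}$ and its extensions up to $\mathcal{SHIQ}$, identifying an ontology through requests in its own logic and vocabulary has exponential worst-case cost. We know of no earlier lower bound of this kind for a description logic closed under Boolean operations. Since computation is free in our model, the bound applies whichever refinement operator, search heuristic or redundancy test produces the requests. Unless $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$, shared subconcepts and new concept names in consistency requests do not make $\mathcal{ALC}$ polynomial query learnable either.

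Neither theorem covers requests with new role names or hypotheses with auxiliary names. Within our model, it remains to close the gap between $2^{\Omega(N)}$ and $2^{O(N\log N)}$, and to decide whether the complexity assumption in Theorem 2 can be weakened.
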